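# Learning an unobservable output at the supervised rate: how many repeated tests do the covariates cost?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A binary output $Y$ is never observed. Each of $n$ individuals provides covariates $X\in[0,1]^d$ and the results of $k\ge3$ repetitions of a weak test, whose error rates are unknown $s$-Hölder functions of $X$. We show that the minimax rate for estimating the prevalence, or for selecting a classifier, is $n^{-1/2}+n^{-\lceil k/2\rceil s/d}$, up to logarithms in the second term. About $d/s$ tests per individual are therefore necessary and sufficient to learn at the supervised rate. For $s\le1$ nothing is assumed on the law of $(X,Y)$. From four tests on, we also obtain confidence intervals that are valid without any smoothness and shrink when smoothness is present. With three tests such intervals do not exist.

**Keywords:** Unobservable Output, Repeated Tests, Minimax Rate, Honest Confidence Intervals.

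## 1 Introduction

When a disease has no gold standard, an imperfect test is often repeated on each patient. The errors of the test depend on the patient's age, weight and history, and they are as unknown as the diagnosis. Crowdsourced labels raise the same difficulty.

Ghattas, Perera and Piccini [6] study this problem for a finite set of covariate values. They estimate the error rates at each value from three tests, and show that the Bayes rule becomes exact as the number of tests grows. Their estimates need many individuals at every value of $X$. We ask whether a *fixed* number of tests can replace the output when the covariates are continuous.

Let the error rates be $s$-Hölder on $[0,1]^d$. We estimate the risks of all classifiers in a class of VC dimension $V$ with uniform error of order
$$\sqrt{V/n}+n^{-\lceil k/2\rceil s/d}\log^3 n .$$
The first term is the supervised rate. The exponent in the second is optimal, even for the prevalence $P(Y=1)$. The supervised rate is thus attainable if $2\lceil k/2\rceil>d/s$, and unattainable if $2\lceil k/2\rceil<d/s$. For Lipschitz error rates in odd dimension $d\ge3$, exactly $d$ tests are needed.

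For $s\le1$ the law of $(X,Y)$ is arbitrary, although an error rate cannot be estimated where its class is absent. For $s>1$ we use a regularity condition, which the lower bound also satisfies.

Identification from three tests is classical [3, 8, 12]. The recent finite-sample guarantees of [7] do not cover instance-dependent errors. Prevalence has also been studied for unrelated individual error rates [11, 19], where consistency requires an unbounded number of tests.

The closest general method is higher-order orthogonalization [4, 14], and our interpolation polynomial is an orthogonal score of order $r=\lceil k/2\rceil$. With plug-in error rates, and both classes present everywhere, the usual bound on its remainder is $n^{-rs/(2s+d)}$. We reach $n^{-rs/d}$. At $k=3$ the resulting threshold is the familiar $s=d/4$ of quadratic functionals [15]. We know of no earlier minimax rate for the present model.

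Several tools are borrowed. Bias removal by Taylor expansion on independent subsamples follows [10]. Lower bounds by Poisson moment matching follow [17], and were used for discrete covariates in [18]. Confidence intervals generally cannot adapt to smoothness [2, 13], and the idea that replicated responses can overcome this appears in [9].

Section 2 constructs the estimator and Section 3 controls its stochastic error. Section 4 gives the rate and the confidence intervals, and Section 5 the lower bounds.

## 2 Our classifier

### 2.1 Notations and definitions

Fix $k\ge3$, a known $\gamma\in(0,1)$, and $S_X=[0,1]^d$. Given $(X,Y)$, the results $T^{(1)},\dots,T^{(k)}\in\{0,1\}$ are iid. The false positive rate $\alpha(X)$ and the false negative rate $\beta(X)$ are at most $(1-\gamma)/2$. We observe $n$ independent copies of $(X,T^{(1)},\dots,T^{(k)})$. Write $Z=\sum_jT^{(j)}$ and $p(x)=P(Y=1\mid X=x)$.

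Put $a=2\alpha-1$ and $b=1-2\beta$. Let $t=a(X)$ if $Y=0$, and $t=b(X)$ if $Y=1$. Then
$$t\in I=[-1,-\gamma]\cup[\gamma,1],\qquad Y=1_{\{t>0\}},$$
and each test is positive with probability $(1+t)/2$. We use three nested models.

- $\mathcal P$: the pair $(X,t)$ has any law on $S_X\times I$, and the tests are iid given $(X,t)$. The error rates may be arbitrary and may depend on unrecorded variables.
- $\mathcal P(s,L)$, with $L\ge1$: the rates $\alpha,\beta$ are functions of $X$ with $s$-Hölder norm at most $L$, where $s=1$ means Lipschitz. The law of $(X,Y)$ is arbitrary.
- $\mathcal R(s,L)$: in addition, for a fixed $c_0\in(0,1/4]$, we have $c_0\le p\le1-c_0$, and $X$ has a density $f\ge c_0$ with $\int f^2\le1/c_0$.

For a polynomial $F(t)$ of degree at most $k$, let $F[T]$ be obtained by replacing $t^j$ with $\prod_{i\le j}(2T^{(i)}-1)$. Then $E(F[T]\mid X,t)=F(t)$. Polynomials in the values $t,t'$ of two individuals are estimated in the same way.

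We wish to estimate $Pg=Eg(X,Z,Y)$. We have
$$Pg=\sum_{z,y}E[g(X,z,y)\,\Gamma_{z,y}(t)],\qquad \Gamma_{z,y}(t)=P(Z=z,Y=y\mid t).\tag{1}$$
Each $\Gamma=\Gamma_{z,y}$ equals one polynomial $\Gamma_+$ for $t>0$ and another polynomial $\Gamma_-$ for $t<0$. It therefore suffices to estimate $E[g(X)\Gamma(t)]$.

Classes of functions are countable and $\{0,1\}$-valued, and $V\ge1$. Vectors carry the maximum norm. The positive constants $K,c$ may change from line to line. In Sections 2 and 3 they depend only on $k,\gamma$, and afterwards also on $d,s,L,c_0$. We assume throughout that $n$ is large.

### 2.2 Constructing the classifier

**Interpolation.** Fix an integer $r$ with $2\le r\le\lceil k/2\rceil$, and set
$$D_{\sigma,q}(t)=t^2-\sigma t-q,\qquad \mathcal K=[-2/\gamma^2,2/\gamma^2]\times[\gamma^2/4,1].$$
On $\mathcal K$ the roots of $D_{\sigma,q}$ have opposite signs. Choose a bounded open complex neighbourhood $\mathcal S$ of $\mathcal K$ on whose closure the roots $a',b'$ satisfy $\operatorname{Re}a'<0<\operatorname{Re}b'$.

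Let $H_{\sigma,q}$ be the Hermite polynomial of degree at most $2r-1\le k$ such that $(t-b')^r$ divides $H_{\sigma,q}-\Gamma_+$ and $(t-a')^r$ divides $H_{\sigma,q}-\Gamma_-$. Every $t\in I$ is at distance at least $\gamma$ from the root on the opposite side. Hence $F=H$ satisfies
$$|F_{\sigma,q}(t)-\Gamma(t)|\le K|D_{\sigma,q}(t)|^r,\qquad (\sigma,q)\in\mathcal S,\ t\in I.\tag{2}$$

We call $F$ a *family of order $r$ for $\Gamma$* if it satisfies (2), has degree at most $k$ in $t$, and has coefficients that are bounded and holomorphic on $\mathcal S$ and real on $\mathcal K$. We set $F_{\sigma,q}=0$ when $(\sigma,q)$ is outside $\mathcal S$ or undefined. We use only two families: $H$, and $D^r$ for $\Gamma=0$ when $2r\le k$.

**Choice of the quadratic.** Let $t'$ have any law on $I$, with first three moments $\mu=(\mu_1,\mu_2,\mu_3)$. Note that $\mu_2\ge\gamma^2$. Put $\sigma(\mu,q)=(\mu_3-q\mu_1)/\mu_2$. Expanding the product gives
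$$D_{\sigma(\mu,q),q}(t)=\frac{E[\,t'(t-t')(tt'+q)\,]}{\mu_2}.\tag{3}$$
For two neighbours of the same class, $t-t'$ is small. For neighbours of different classes, $tt'+q$ is small if $q$ is close to $-ab$. So $q$ matters only in proportion to the frequency of discordant neighbours. We estimate it on regions just large enough for these to be detected.

Choose $0<\delta<\gamma^2/8$, and let $\Omega$ be the open complex $\delta$-neighbourhood of $[\gamma^2/4,1]$. We take $\delta$ so small that $(\sigma(\mu,q),q)\in\mathcal S$ whenever $q\in\Omega$ and $\mu\in\mathbb C^3$ is within $\delta$ of $[-1,1]\times[\gamma^2,1]\times[-1,1]$. Define $Q(w,w')=w'/w$ when this ratio lies in $\Omega$, and $Q(w,w')=1$ otherwise.

**Bias removal.** Take iid real vectors $\xi_1,\dots,\xi_N$ and a radius $\rho>0$. Let $J=\lfloor\sqrt N/2\rfloor$. Form disjoint groups of sizes $\lfloor N/2\rfloor$ and $\lfloor N/(4j^2)\rfloor$, $1\le j\le J$, with averages $\zeta_0$ and $\bar\xi_j$. Let $\Delta_j$ be $\bar\xi_j-\zeta_0$, clipped coordinatewise to $[-\rho/12,\rho/12]$.

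Draw independent $\omega_j$ uniformly on the complex unit circle, and put
$$\zeta_j=\zeta_0+\frac6j\sum_{l\le j}\omega_l\Delta_l,\qquad
\mathsf Mf=f(\zeta_0)+\sum_{j=1}^J\frac{(j/6)^j}{j!}\,\overline{\omega_1\cdots\omega_j}\,\big(f(\zeta_j)-f(\zeta_0)\big).\tag{4}$$
Since $(j/6)^j/j!\le2^{-j}$, this defines a complex measure $\mathsf M$ of mass $1$ and total variation at most $3$.

**Blocks and runs.** Order $S_X$ by interleaving the binary digits of the coordinates, so that every dyadic cube is an interval. Break ties with an independent uniform variable attached to each individual. Set
$$n'=\lfloor n/3\rfloor,\qquad N=\lceil\log^4n\rceil,\qquad m=\lfloor n'/(40N)\rfloor .$$
The algorithm cuts this order into $m$ intervals, called *blocks*. Write $\pi_B$ for the probability of a block $B$, and $E_B$ for expectation over one or two independent individuals drawn from $B$.

Let $\bar r$ be the even number in $\{r,r+1\}$, so that $\bar r+1\le k$. Define
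$$\mu_B=E_B(t,t^2,t^3),\qquad w_B=E_B(t-t')^{\bar r},\qquad w'_B=-E_B[(t-t')^{\bar r}tt'].$$
For a set $A$ of consecutive blocks, $w_A$ and $w'_A$ denote the sums over $B\in A$, and
$$u_A=|A|/m,\qquad \ell_A=4+\log(1/u_A),\qquad \tau_A=\sqrt{|A|/N},\qquad \theta_A=\tau_A\ell_A^2 .$$

**Table 1** The learning algorithm.

1. Form three subsamples of size $n'$. Cut the order at the points of ranks $\lfloor jn'/m\rfloor$, $1\le j<m$, of the first subsample.
2. In each block take the first $5N$ individuals of the second subsample, in sampling order. Form $N$ pilot pairs, $N$ further pairs and $N$ singles. If some block has too few individuals, return $0$.
3. From the pilot pairs compute the unbiased averages $\hat w_B,\hat w'_B$.
4. Scan the blocks in order and collect them into *runs*. Close the current run $A$ as soon as $\hat w_A\ge\theta_A$. The last run may remain unclosed. A closed run is *active* if $\hat w'_A\ge\gamma^2\hat w_A/2$.
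5. For an active run, sum over its blocks the statistics of their $l$th further pair, for $l\le N$. This gives $N$ iid vectors with mean $(w_A,w'_A)$. Apply (4) with radius $\delta\theta_A/10$, and let $\mathsf Q_A$ be the image of the resulting measure under $Q$. For any other run, let $\mathsf Q_A$ be the unit mass at $1$.
6. In each block, apply (4) with radius $\delta$ to the vectors $(t,t^2,t^3)[T]$ of the singles, obtaining $\mathsf M_B$. For $B\in A$ set
$$\hat F_B=\iint F_{\sigma(\mu,q),q}\ \mathsf M_B(d\mu)\,\mathsf Q_A(dq).$$
7. On the third subsample, with $B(i)$ the block of individual $i$, set
$$\hat F(g)=\frac1{n'}\sum_i g(X_i)\operatorname{Re}\hat F_{B(i)}[T_i].$$

Taking $F=H$ for each term of (1) and summing gives our estimate $\hat Pg$. Our classifier minimizes $\hat P(h(X,Z)\ne Y)$ over a given class of rules $h$. The algorithm uses neither $s$ nor $L$, and its output is bounded by a constant.

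## 3 The stochastic error

No smoothness is assumed in this section.

**Lemma 3.1:** *Let $\xi_1\in\mathbb R^{d'}$ have mean $\mu$, and let each coordinate of $\xi_1-\mu$ be sub-Gaussian with variance factor $N\tau^2$. Let $f$ be a measurable map from $\mathbb C^{d'}$ to a separable complex Banach space, with $\|f\|\le1$, which is holomorphic on $\{\|\zeta-\mu\|<\rho\}$. Then, with constants depending only on $d'$:*

1. $\|E\mathsf Mf-f(\mu)\|\le K\exp(-c(\rho/\tau)^{2/3})+2^{-J}$.
2. $E\|\mathsf Mf-f(\mu)\|^2\le K\tau^2/\rho^2$.

*Proof.* We may assume $\Lambda=\rho/\tau\ge1$. The event $\|\zeta_0-\mu\|>\rho/24$ has probability at most $Ke^{-c\Lambda^2}$, so its contribution is within both bounds. We work on its complement.

i) Condition on $\zeta_0$, and let $f_j$ be the $j$-linear map $f^{(j)}(\zeta_0)/j!$. If all $\|v_l\|\le\rho/12$, Cauchy's formula in each $\omega_l$ gives
$$f_j[v_1,\dots,v_j]=\frac{(j/6)^j}{j!}\,E_\omega\Big[\overline{\omega_1\cdots\omega_j}\ f\Big(\zeta_0+\frac6j\sum_{l\le j}\omega_lv_l\Big)\Big].$$
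In particular this has norm at most $2^{-j}$.

The $\Delta_l$ are conditionally independent. With $v_l=E(\Delta_l\mid\zeta_0)$, it follows that
$$E(\mathsf Mf\mid\zeta_0)=f(\zeta_0)+\sum_{j=1}^J f_j[v_1,\dots,v_j].$$
Let $v=\mu-\zeta_0$. Clipping acts only if $\|\bar\xi_l-\mu\|>\rho/24$, and $\bar\xi_l$ has variance factor at most $8l^2\tau^2$. Therefore
$$\|v_l-v\|\le K\rho\, e^{-c\Lambda^2/l^2}.$$
This follows by integrating the tail if $l\le\Lambda$, and is trivial otherwise.

Replacing every $v_l$ by $v$ thus changes the sum by at most
$$K\sum_j j2^{-j}e^{-c\Lambda^2/j^2}\le Ke^{-c\Lambda^{2/3}}.$$
What remains is the Taylor polynomial of degree $J$, which is within $2^{-J}$ of $f(\mu)$.

ii) All $\zeta_j$ are within $3\rho/4$ of $\mu$, where $f$ is $(4/\rho)$-Lipschitz. Hence
$$\|\mathsf Mf-f(\mu)\|\le\frac K\rho\Big(\|\zeta_0-\mu\|+\sum_j2^{-j}\sum_{l\le j}\|\Delta_l\|\Big).$$
The $L^2$ norms of $\zeta_0-\mu$ and $\Delta_l$ are at most $K\tau$ and $Kl\tau$. Minkowski's inequality concludes. $\square$

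**Lemma 3.2:** *Let $\nu_j$ be finitely many independent random complex measures on $S_X$, and let $\mathcal G$ have VC dimension at most $V$. With $\|\cdot\|$ the total variation norm,*
$$E\sup_{g\in\mathcal G}\Big|\sum_j(\nu_jg-E\nu_jg)\Big|\le K\Big(V\sum_jE\|\nu_j\|^2\Big)^{1/2}.$$

*Proof.* Treat real and imaginary parts separately, symmetrize, and condition on the $\nu_j$. By Cauchy–Schwarz,
$$\sum_j(\nu_jg-\nu_jg')^2\le\int(g-g')^2d\nu,\qquad \nu=\sum_j\|\nu_j\|\,|\nu_j|.$$
So the Rademacher process is sub-Gaussian for the metric of $L^2(\nu)$, and $\nu$ has mass $\sum_j\|\nu_j\|^2$. Under any probability measure, the $L^2$ entropy of $\mathcal G$ at radius $u\le1$ is at most $KV\log(2/u)$ [16, Section 2.6]. Dudley's entropy bound gives the result. $\square$

We now apply these lemmas to Table 1. Let $\mathcal E$ be the event that step 2 succeeds and $1/(2m)\le\pi_B\le2/m$ for all blocks. The $\pi_B$ are differences of uniform order statistics, so binomial tail bounds give
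$$P(\mathcal E^c)\le Kme^{-cN}\le K/n.$$
Until the end of Lemma 4.1 we work on $\mathcal E$, conditionally on the first subsample and on the block memberships in the second. The individuals selected in step 2 are then independent draws from their blocks.

The threshold $\theta_A$ increases with $|A|$ and is at least $c$ for a single block. Since $|\hat w_B|\le K$ and $mN\ge cn$, every run satisfies
$$\hat w_A\le K\theta_A,\qquad \frac{\theta_A}m=\frac{\sqrt{u_A}\,\ell_A^2}{\sqrt{mN}}\le\frac K{\sqrt n}.\tag{5}$$

Call a run *reliable* if $(\hat w_A,\hat w'_A)$ is within $\delta\theta_A/10$ of $(w_A,w'_A)$. Then $w_A\le K\theta_A$. If the run is also closed, $w_A\ge(1-\delta/10)\theta_A$. As $|w'_A|\le w_A$, every complex $(w,w')$ within $\delta\theta_A/10$ of $(w_A,w'_A)$ then satisfies $|w'/w-w'_A/w_A|<\delta$. There are two cases for a reliable closed run.

- If it is active, $w'_A/w_A\in[\gamma^2/4,1]$, and $Q$ is holomorphic on this polydisc.
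- If it is inactive, $w'_A/w_A\le3\gamma^2/4$.

Put $q_A=w'_A/w_A$ for reliable active runs, and $q_A=1$ for all others. Define
$$F_B(q)=F_{\sigma(\mu_B,q),q},\qquad \Psi_F(g)=\sum_A\sum_{B\in A}\pi_BE_B[g(X)F_B(q_A)(t)].$$
The parameters used in $\Psi_F$ lie in $\mathcal K$, so $\Psi_F$ is real.

Let $\epsilon_B=E_B[|t-t'|^r1_{\{Y=Y'\}}]$ and $\epsilon_A=\sum_{B\in A}\epsilon_B$. Let $\iota=0$ for even $r$ and $\iota=1$ for odd $r$. By (2), (3) and Jensen's inequality, for $q\in\Omega$,
$$E_B|F_B(q)(t)-\Gamma(t)|\le KE_B\big[|t-t'|^r|tt'+q|^r\big]\le K(w_B+\iota\epsilon_B).\tag{6}$$
For odd $r$, the last step uses $|t-t'|\ge2\gamma$ when $Y\ne Y'$.

**Theorem 3.3:** *For every $P\in\mathcal P$ and every class $\mathcal G$ on $S_X$ of VC dimension at most $V$:*

1. $\displaystyle E\ \frac1m\sum_{A\text{ unreliable}}w_A\le \frac K{\sqrt n}$.
2. $\displaystyle E\sup_{g\in\mathcal G}|\hat F(g)-\Psi_F(g)|\le K\sqrt{V/n}+\iota\frac Km\sum_B\epsilon_B$.

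*Proof.* i) We use a multiscale statistic, as in [5]. Let $\Xi$ be the maximum, over all sets $A$ of consecutive blocks, of
$$\|(\hat w_A,\hat w'_A)-(w_A,w'_A)\|\big/\big(\tau_A\sqrt{\ell_A}\big).$$
There are at most $e^{\ell_A}$ dyadic intervals of length $|A|$. By Hoeffding's inequality, each gives a ratio above $u$ with probability at most $4e^{-cu^2\ell_A}$. Any $A$ is a disjoint union of dyadic intervals, at most two of each length, whose denominators sum to at most $K\tau_A\sqrt{\ell_A}$. Hence $P(\Xi>u)\le Ke^{-cu^2}$.

An unreliable run has $\ell_A^{3/2}\le10\Xi/\delta$. Since $\sum_Au_A=1$, there are at most $\exp(K\Xi^{2/3})$ such runs. By (5), each has $w_A/m\le K(1+\Xi)/\sqrt n$. Taking expectations proves i).

ii) We remove the three sources of randomness in turn. Real parts may be taken at the end.

*Third subsample.* The coefficients of $\hat F_B$ are bounded. Apply Lemma 3.2 to the weighted point masses of step 7. It shows that replacing $\hat F(g)$ by $\sum_B\pi_BE_B[g\hat F_B]$ costs at most $K\sqrt{V/n}$.

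*Singles.* Condition on all pairs. As $\mathsf Q_A$ is supported in $\Omega$, the map
$$\mu\mapsto\int F_{\sigma(\mu,q),q}\,\mathsf Q_A(dq)$$
is bounded, and holomorphic within $\delta$ of $\mu_B$. Let $\tilde F_B$ be its value at $\mu_B$.

By Lemma 3.1 with $\tau=N^{-1/2}$, the coefficients of $\hat F_B-\tilde F_B$ have mean $O(1/n)$ and mean square $O(1/N)$. These differences are independent across blocks. By Lemma 3.2, replacing $\hat F_B$ by $\tilde F_B$ costs at most
$$\frac Kn+K\Big(\frac VN\sum_B\pi_B^2\Big)^{1/2}\le K\sqrt{V/n}.$$

*Further pairs.* Condition on the pilot pairs, which fixes the runs. Consider the measure
$$R_A(q):g\mapsto\sum_{B\in A}\pi_BE_B\big[g(X)(F_B(q)(t)-\Gamma(t))\big].$$
It is holomorphic in $q\in\Omega$, and (6) gives $\|R_A(q)\|\le K(w_A+\iota\epsilon_A)/m$. Since $\mathsf Q_A$ has mass $1$, the remaining error is the sum over active runs of the independent measures
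$$\nu_A=\int R_A\,d\mathsf Q_A-R_A(q_A).$$

For runs that are unreliable, or have $\iota\epsilon_A>\theta_A$, we use the bound on $\|R_A\|$ directly. By i), their expected contribution is at most $K/\sqrt n+\iota Km^{-1}\sum_B\epsilon_B$.

For the other active runs, $\|R_A\|\le K\theta_A/m$. Lemma 3.1 applies to $R_A\circ Q$ with $\rho/\tau\ge c\ell_A^2$. Together with (5), it gives
$$\|E\nu_A\|\le K\frac{\theta_A}m\big(e^{-c\ell_A^{4/3}}+2^{-J}\big)\le\frac{Ku_A}{\sqrt n},\qquad
E\|\nu_A\|^2\le\frac{K\theta_A^2}{m^2\ell_A^4}\le\frac{Ku_A}n.$$
Since $\sum_Au_A=1$, Lemma 3.2 completes the proof. $\square$

## 4 Rate of convergence of the classifier

Set
$$\varepsilon_n(r)=n^{-1/2}+n^{-rs/d}\log^3n.$$
For an interval $A$ of our order, let $\operatorname{osc}(A)$ be the sum of the oscillations of $a$ and $b$ on $A$.

**Lemma 4.1:** *Let $P\in\mathcal P(s,L)$ with $s\le1$.*

1. *Among disjoint intervals, the $j$th largest value of $\operatorname{osc}$ is at most $Kj^{-s/d}$.*
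2. $m^{-1}\sum_B\epsilon_B\le K\varepsilon_n(r)$.
3. $E\sup_{|g|\le1}\big|\Psi_F(g)-E[g(X)\Gamma(t)]\big|\le K\varepsilon_n(r)$.

*Proof.* Write $\kappa=rs/d$. If $\kappa>1/2$, fix $\kappa'$ with $1/2<\kappa'<\min(\kappa,1)$.

i) Let $l$ be the largest integer with $2^{ld}\le j$. The dyadic cubes of side $2^{-l}$ are consecutive intervals, so fewer than $j$ of the given intervals meet two cubes. On all the others, $\operatorname{osc}\le K2^{-ls}\le Kj^{-s/d}$.

ii) Since $\epsilon_B\le\operatorname{osc}(B)^r$, the average is at most $Km^{-1}\sum_{j\le m}j^{-\kappa}$. If $\kappa\le1/2$, this is at most $Km^{-\kappa}\le Kn^{-\kappa}\log^2n$. Otherwise it is at most $Km^{-\kappa'}\le Kn^{-1/2}$.

iii) By (6), the supremum is at most $Km^{-1}\sum_AS_A$, where
$$S_A=\sum_{B\in A}E_B\big[|t-t'|^r|tt'+q_A|^r\big]\le K(w_A+\epsilon_A).$$
By Theorem 3.3(1), (5) and ii), the unreliable runs and the unclosed run contribute at most $K\varepsilon_n(r)$ in expectation.

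Let $A$ be reliable and closed. Let $w_A^=$ be the part of $w_A$ due to pairs with $Y=Y'$. These pairs have $|t-t'|\le1$, so $w_A^=\le\epsilon_A$. Pick $x\in A$ and put $q^*=-a(x)b(x)$. Pairs with $Y\ne Y'$ satisfy
$$-tt'\ge\gamma^2,\qquad |tt'+q^*|\le\operatorname{osc}(A).$$

If $A$ is inactive, then
$$\tfrac34\gamma^2w_A\ge w'_A\ge\gamma^2(w_A-w_A^=)-w_A^=.$$
Hence $w_A\le K\epsilon_A$, and $S_A\le K\epsilon_A$.

If $A$ is active, $q_A$ is a weighted average of $-tt'$, so $|q_A-q^*|\le\operatorname{osc}(A)+2w_A^=/w_A$. Separating the two kinds of pairs gives
$$S_A\le K\epsilon_A+Kw_A\big(\operatorname{osc}(A)+w_A^=/w_A\big)^r\le K\epsilon_A+K\theta_A\operatorname{osc}(A)^r.$$

It remains to sum the last term. Number the runs by decreasing oscillation. By (5) and i),
$$\frac1m\sum_A\theta_A\operatorname{osc}(A)^r\le\frac K{\sqrt n}\sum_j\sqrt{u_j}\,\ell_j^2\,j^{-\kappa},\qquad\sum_ju_j=1.$$
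If $\kappa\le1/2$, Cauchy–Schwarz bounds the sum on the right by
$$K\log^2n\,\Big(\sum_{j\le n}j^{-2\kappa}\Big)^{1/2}\le Kn^{1/2-\kappa}\log^{5/2}n.$$
If $\kappa>1/2$, we have $\sqrt{u_j}\,\ell_j^2\le Ku_j^{1-\kappa'}$. Hölder's inequality then bounds the sum by $K(\sum_jj^{-\kappa/\kappa'})^{\kappa'}\le K$. $\square$

**Theorem 4.2:** *Let $r=\lceil k/2\rceil$. Let $\mathcal G$ be a class of functions of $(x,z,y)$ whose sections at each fixed $(z,y)$ have VC dimension at most $V$. The bound*
$$E\sup_{g\in\mathcal G}|\hat Pg-Pg|\le K\Big(\sqrt{V/n}+n^{-\lceil k/2\rceil s/d}\log^3n\Big)\tag{7}$$
*holds in both of the following cases:*

1. *for all $P\in\mathcal P(s,L)$, $0<s\le1$, with the estimator of Table 1;*
2. *for all $P\in\mathcal R(s,L)$, $s>0$, with the local polynomial version described in the proof.*

*Proof.* i) Combine Theorem 3.3 and Lemma 4.1 for each term of (1). The event $\mathcal E^c$ contributes $O(1/n)$.

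ii) Let $\phi$ be the vector of monomials of degree less than $s$. Choose an integer $M_0$ so large that $\int\phi\phi^\top\succeq cI$ for every probability giving equal mass to the $M_0^d$ congruent subcubes of $S_X$. This is possible because such Gram matrices converge uniformly to the Lebesgue one.

Now take as blocks $m\asymp n/N$ congruent cubes of side $h$, each divided into $M_0^d$ subcubes. Since $f\ge c_0$, we can choose $m$ so that every subcube receives $N$ individuals of the second subsample, except with probability $O(1/n)$. In that exceptional case we return $0$.

Rescale $\phi$ to the block $B$ and put $\Phi=(t\phi(X),\phi(X))$. Let $\bar E_B$ be the unweighted average of the conditional expectations on the subcubes. Set
$$\mu_B=(\Sigma_B,v_B)=\big(\bar E_B\Phi\Phi^\top,\ \bar E_B\,t^2\Phi\big).$$
All entries have degree at most $3$ in $t$. Taking one individual from each subcube at a time gives $N$ bounded iid vectors with mean $\mu_B$. Since $\operatorname{Var}(t\mid X)=p(1-p)(b-a)^2\ge c$, we have $\Sigma_B\succeq cI$.

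For $\mu=(\Sigma,v)$, define polynomials $\sigma_\mu,q_\mu$ by
$$\Phi^\top\Sigma^{-1}v=\sigma_\mu(X)\,t+q_\mu(X).$$
The identity $t^2=(a+b)(X)\,t-(ab)(X)$ and Taylor's theorem give $t^2=\Phi^\top\vartheta+O(h^s)$ on $B$, where $\vartheta$ lists the Taylor coefficients of $a+b$ and $-ab$. Thus $\Sigma_B^{-1}v_B=\vartheta+O(h^s)$. It follows that $(\sigma_{\mu_B},q_{\mu_B})$ is uniformly within $Kh^s$ of $(a+b,-ab)$, which takes values in $\mathcal K$.

Consequently
$$\mu\mapsto\big(x\mapsto H_{\sigma_\mu(x),q_\mu(x)}\big)$$
is bounded and holomorphic, in the supremum norm, within a constant radius of $\mu_B$. Set it to zero wherever it is undefined or its parameters leave $\mathcal S$. Apply (4) to it with that radius, and evaluate as in step 7.

The first two steps in the proof of Theorem 3.3(2) apply, because $\sum_B\pi_B^2\le m^{-1}\int f^2$. They cost $K\sqrt{V/n}$. By (2), the remaining error is at most $Kh^{rs}\le K(N/n)^{rs/d}\le K\varepsilon_n(r)$. $\square$

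**Corollary 4.1:** *Let $\mathcal H$ be a class of rules $h(X)$ or $h(X,Z)$, of VC dimension at most $V$. Let $\hat h$ minimize $\hat P(h\ne Y)$ over $\mathcal H$. In either case of Theorem 4.2,*
$$E\,P(\hat h\ne Y)-\inf_{h\in\mathcal H}P(h\ne Y)\le K\Big(\sqrt{V/n}+n^{-\lceil k/2\rceil s/d}\log^3n\Big).$$
*If $2\lceil k/2\rceil>d/s$, the right side is $O(\sqrt{V/n})$.*

*Proof.* The excess risk is at most twice the supremum in (7), taken over the losses $1_{\{h\ne y\}}$. $\square$

The next result shows that, from four tests on, the data themselves bound the error.

**Theorem 4.3:** *Let $k\ge4$ and run Table 1 with $r=2\lfloor k/4\rfloor$. Let $\hat D$ be the value of $\hat F(1)$ for the family $F=D^r$. There is a constant $K_0=K_0(k,\gamma)$ such that, for $\mathcal G$ as in Theorem 4.2 and $0<\eta<1$:*

1. *For every $P\in\mathcal P$, with probability at least $1-\eta$,*
$$\sup_{g\in\mathcal G}|\hat Pg-Pg|\le K_0\big(|\hat D|+\eta^{-1}\sqrt{V/n}\big).$$
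2. *If $P\in\mathcal P(s,L)$ with $s\le1$, then $E|\hat D|\le K\varepsilon_n(r)$.*

*Proof.* i) The family $D^r$ has degree $2r\le k$. It uses the same runs and the same $q_A$ as $H$. These parameters are real and $r$ is even, so (2) gives
$$\big|\Psi_H(g)-E[g(X)\Gamma(t)]\big|\le K\,\Psi_{D^r}(1).$$
Apply Theorem 3.3, with $\iota=0$, to both families and sum over (1). We obtain
$$\sup_g|\hat Pg-Pg|\le K_0|\hat D|+W,$$
where $W\ge0$ and $EW\le K_0\sqrt{V/n}$, including the contribution of $\mathcal E^c$. Markov's inequality concludes.

ii) Apply Theorem 3.3 and Lemma 4.1 with $\Gamma=0$. $\square$

## 5 Lower bounds

In this section $r=\lceil k/2\rceil$ and $\psi=P(Y=1)$. The first part of the following lemma hides a change of prevalence from each isolated individual. The second hides it from groups of neighbours.

**Lemma 5.1:**

1. *For $0\le\varepsilon\le(1-\gamma)/r$, put $b_v=\gamma+v\varepsilon$, $v=0,\dots,r$. There are continuous functions $c_v(\varepsilon)\in[-1/4,1/4]$ such that $\sum_vc_v\ge c\varepsilon^r$ and*
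$$\sum_vc_v\big(G(b_v)-G(-b_v)\big)=0$$
*for every polynomial $G$ of degree at most $2r$.*
2. *Let $J\ge2$ be an integer, $\Lambda=J/20$ and $\lambda_0=\Lambda/J^2$. There is a random pair $(\lambda,S)\in[\lambda_0,\Lambda]\times\{-1,0,1\}$ such that*
$$E\lambda^2\le\tfrac32\lambda_0^2,\qquad E[S\lambda]=\frac{\lambda_0}{162},\qquad \sum_{i\ge2}\Big|E\Big[Se^{-\lambda}\frac{\lambda^i}{i!}\Big]\Big|\le e^{-J}.$$

*Proof.* i) Take
$$c_v=\frac{(-1)^r\gamma^{r+1}}{4\,b_v\prod_{l\ne v}(v-l)(b_v+b_l)}.$$
Then $|c_v|\le1/4$. For $\varepsilon>0$, in the notation of divided differences,
$$\sum_vc_vb_v\,g(b_v^2)=\tfrac14\gamma^{r+1}(-\varepsilon)^r\,g[b_0^2,\dots,b_r^2].$$
We can write $G(b)-G(-b)=b\,g(b^2)$ with $\deg g\le r-1$, and for this $g$ the divided difference vanishes. For $g(y)=y^{-1/2}$, the divided difference is $(-1)^r\binom{2r}r4^{-r}y_0^{-r-1/2}$ for some $y_0\in(0,1]$. This proves both claims, and $\varepsilon=0$ follows by continuity.

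ii) By the extremal property of Chebyshev polynomials, every polynomial $G$ of degree at most $2J$ satisfies
$$|G(0)|\le\Big(\frac{J+1}{J-1}\Big)^{2J}\sup_{[\lambda_0,\Lambda]}|G|\le81\sup_{[\lambda_0,\Lambda]}|G|.$$
By the Hahn–Banach theorem, there is a signed measure $\chi_0$ on $[\lambda_0,\Lambda]$, of norm at most $81$, with $\int G\,d\chi_0=G(0)$ for all such $G$.

Let $C_J$ be the Chebyshev polynomial of degree $J$, and put
$$R(\lambda)=\frac{\lambda_0}{2\lambda}\big(1-C_J(1-2\lambda/\Lambda)\big),\qquad d\chi=\frac{\lambda_0R(\lambda)}{162\,\lambda}\,d\chi_0 .$$
Then $R$ is a polynomial of degree $J-1$, with $R(0)=1$ and $0\le R\le\lambda_0/\lambda$ on $(0,\Lambda]$. Therefore
$$\int(\lambda/\lambda_0)^2d|\chi|\le\tfrac12,\qquad\int\lambda\,d\chi=\frac{\lambda_0}{162},\qquad\int\lambda^l d\chi=0\quad(2\le l\le J).$$

Let $P(\lambda\in\cdot\,,S=\pm1)=\chi^\pm$, and put the remaining mass at $(\lambda_0,0)$. The first two claims follow. Expanding $e^{-\lambda}$ bounds the sum in the third by
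$$\sum_{l>J}\frac{(2\Lambda)^l}{l!}\le\sum_{l>J}(e/10)^l\le e^{-J}.\qquad\square$$

**Theorem 5.2:**

1. *For every $s>0$ and every estimator $\hat\psi$,*
$$\sup_{P\in\mathcal R(s,L)}E|\hat\psi-\psi|\ge c\Big(n^{-1/2}+(n\log n)^{-\lceil k/2\rceil s/d}\Big).$$
*The same lower bound holds for the excess risk of any choice between the two constant classifiers. It also holds, with $c$ depending on $\eta$, for the expected length of any interval with coverage $1-\eta>1/2$ on $\mathcal R(s,L)$. All this remains true if it is known that $\alpha=\beta$.*
2. *Let $k=3$. There are a law $P_0$ with constant error rates and a constant $c>0$ such that, for every $n$, any interval for $\psi$ with coverage $1-\eta$ on $\mathcal P$ has length at least $c$ with $P_0$-probability at least $1-2\eta$.*

Since $\mathcal R(s,L)\subset\mathcal P(s,L)$, the first part applies to both cases of Theorem 4.2.

*Proof.* i) By Le Cam's method, all three claims follow from two priors with these properties: the laws of the sample are close enough in total variation, while $\psi\ge1/2+\Delta$ under one prior and $\psi\le1/2-\Delta$ under the other, with $\Delta$ of the stated order.

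A uniform $X$, constant error rates and $p=1/2\pm c/\sqrt n$ give the term $n^{-1/2}$. We may therefore assume $rs/d<1/2$.

*The priors.* Apply Lemma 5.1(2) with $J=\lceil2\log n\rceil$. Divide $S_X$ into $m$ congruent cubes of side $h$, where $m$ is the smallest $d$th power with $m\lambda_0\ge2n$. Thus $m\asymp n\log n$. For each cube $j$ draw independently a pair $(\lambda_j,S_j)$ and an index $v_j$ uniform on $\{0,\dots,r\}$. Let $\bar\lambda$ be the average of the $\lambda_j$.

Fix a nonzero smooth function $\varphi\ge0$ supported inside the unit cube. On cube $j$, with corner $x_j$, put $\varepsilon(x)=c_1h^s\varphi((x-x_j)/h)$. Under the prior indexed by $\pm$, set
$$f(x)=\frac{\lambda_j}{\bar\lambda},\qquad b(x)=-a(x)=\gamma+v_j\varepsilon(x),\qquad p(x)=\tfrac12\pm S_j\,c_{v_j}(\varepsilon(x)).$$

For small $c_1$ these laws lie in $\mathcal P(s,L)$, with $1/4\le p\le3/4$. Since $\lambda_j/\lambda_0\le J^2$, Chebyshev's inequality gives $m^{-1}\sum_j\lambda_j^2\le2\lambda_0^2$ with probability tending to $1$. In that case $\lambda_0\le\bar\lambda\le\sqrt2\lambda_0$, so $f\ge1/\sqrt2$ and $\int f^2\le2$. The law is then in $\mathcal R(s,L)$.

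*Separation.* Let $\bar c_v$ be the average of $c_v(\varepsilon(x))$ over a cube. We have
$$\psi-\tfrac12=\pm\frac{\lambda_0}{\bar\lambda}\cdot\frac1m\sum_j\frac{\lambda_j}{\lambda_0}S_j\bar c_{v_j}.$$
By Lemma 5.1, the last average has mean at least $ch^{rs}=cm^{-rs/d}$ and variance at most $K/m$. Since $rs/d<1/2$, we get $\pm(\psi-1/2)\ge cm^{-rs/d}$ with probability tending to $1$.

*Indistinguishability.* First let cube $j$ supply a Poisson($\lambda_j$) number of individuals. Under either prior the cubes are then independent.

Let $L_i^\pm$ be the law of the data of $i$ individuals from one cube when $p=1/2\pm c_v$, averaged over their common index $v$. On the event that the cube supplies $i$ individuals, the two priors give measures whose difference is
$$E\Big[Se^{-\lambda}\frac{\lambda^i}{i!}\Big]\,(L_i^+-L_i^-).$$
This vanishes for $i=0$. It vanishes for $i=1$ by Lemma 5.1(1), applied at each $x$, because the probability of a sequence of results is a polynomial of degree $k\le2r$ in $t$. By Lemma 5.1(2), the total variation distance is at most $e^{-J}$ per cube, hence at most $m/n^2\to0$ overall.

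Given the parameters, the pooled individuals in random order are iid from the model, and their number is Poisson with mean at least $2n$. Keeping the first $n$ shows that the laws of the $n$-samples are also at distance $o(1)$. Conditioning the priors on the two high-probability events above changes this distance by $o(1)$.

ii) Here $r=2$. Take $\varepsilon=(1-\gamma)/2$ in Lemma 5.1(1), and set $b_*^2=\frac13\sum_vb_v^2$ and $\bar c=\frac13\sum_vc_v>0$. Under $P_0$, let $X$ be uniform and let $t=\pm b_*$ with equal probabilities, independently of $X$. Then $\psi=1/2$.

For the alternative, keep $X$ uniform and divide $S_X$ into $m$ cubes with independent uniform indices $v_j$. On cube $j$ set $b=-a=b_{v_j}$ and $p=1/2+c_{v_j}$. Averaged over $v_j$, the first three moments of $t$ are $0,b_*^2,0$, as under $P_0$.

The averaged law of the sample therefore agrees with that under $P_0$ unless two individuals share a cube, which has probability at most $n^2/m$. As $m\to\infty$, the prevalence converges in probability to $1/2+\bar c$. So, with $P_0$-probability at least $1-2\eta$, the interval contains both $1/2$ and a point above $1/2+\bar c/2$. $\square$

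## 6 Discussion

Theorems 4.2 and 5.2 determine the minimax exponent for learning an unobservable output with covariate-dependent error rates. Every two additional tests add $s/d$ to the exponent, until the supervised rate is reached. For $s\le1$, the geometry enters only through Lemma 4.1(1). If $X$ lies in a set meeting $O(2^{ld_0})$ dyadic cubes of side $2^{-l}$, the same algorithm attains the bound with $d_0$ in place of $d$.

Three tests suffice for estimation, but a fourth is needed to certify its accuracy without assuming smoothness. When $k$ is a multiple of four, the intervals of Theorem 4.3 have minimax length up to logarithms, for all $s\le1$ at once. They remain valid when unrecorded patient effects make the tests dependent given $(X,Y)$, which is a known weakness of latent class analysis [1], provided each patient's error rate is at most $(1-\gamma)/2$.

Several points remain open. The logarithmic factors do not match, so the boundary case $2\lceil k/2\rceil=d/s$ is settled only up to such a factor. For $s>1$ we have not removed the regularity condition. For other values of $k\ge4$, we have not determined the optimal adaptive interval length in general. Finally, the constants have not been optimized, and we have not studied the algorithm numerically.
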